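# Fair Post-Processing from Deterministic Ranking Logs: Minimax Rates for Independent Candidates and Unknown Click Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Post-processing a ranker for equality of opportunity or equalized odds requires the score distribution of each group given relevance. This distribution is usually recovered from clicks by randomizing the ranking or by specifying a click model. We show how to recover it from one deterministic ranker's logs with the click model unknown, and we determine the cost.

We assume that the $J$ candidates in a list are independent draws from one population and that the response at the top position reveals an item's relevance type. The other responses may depend arbitrarily on the types and groups of all displayed items. Under non-degeneracy conditions and at a fixed noise level, we find the minimax number of sessions needed to reach equality of opportunity within $\epsilon$ while preserving the order within groups. It is of order $J/\epsilon^2$ if irrelevant items are never clicked, $J^3/\epsilon^2$ if they may be, and $J^{2M-1}/\epsilon^2$ with $M$ possible responses. One algorithm, built from counts and small matrix inversions, attains all these rates. It also gives a guarantee for equalized odds.

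## 1 Introduction

Post-processing is an attractive route to fairness in a recommender system because it leaves the trained model untouched. Nandy et al. [14] carried the criteria of Hardt et al. [6] over to rankings. Their algorithms need one statistical input: the distribution of the score given the group and given $Y(1)$, the response that an item would receive at the top position.

That label is unobserved for all but one item in each list. Nandy et al. recover its distribution under two assumptions. *Homogeneity* says that a relevant item is clicked with a probability depending only on its position. *Preservation of hierarchy* says that an irrelevant item is never clicked. Because shuffling lists harms viewers, they estimate the position effects from ordinary logs.

Standard descriptions of viewer behavior violate both assumptions. Viewers stop browsing once they are satisfied [4], and they click irrelevant items because they trust the ranker [1]. Using only the top position does not help, since an item below the median score leads a list of $J$ independent candidates with probability $2^{-J}$. We therefore ask whether a fair post-processor can be learned from polynomially many sessions with no randomization and with neither assumption.

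We answer this question for independent candidates whose responses are driven by finitely many relevance types (Assumption 1), subject to non-degeneracy conditions (Assumption 2). The table gives the minimax number of sessions for order-preserving equality of opportunity within $\epsilon$. The noise level $V$ generalizes the inverse propensity. The rates hold for large $J$, small $\epsilon$, and $V$ between a constant and a constant multiple of $J$.

| Responses | Sessions necessary and sufficient |
|---|---|
| Binary, irrelevant items never clicked | $\Theta(VJ/\epsilon^2)$ |
| Binary, false clicks allowed | $\Theta(VJ^3/\epsilon^2)$ |
| $M$ outcomes, with $M$ fixed | $\Theta(VJ^{2M-1}/\epsilon^2)$ |

The estimator of [14] compares equal scores at adjacent positions. Ours compares adjacent scores at the same position. If an item is the only one in its list whose score lies in a short interval, then moving its score within that interval does not change the ranking. All of the viewer's behavior is then summarized by one unknown matrix for that interval, and overlapping intervals let us cancel these matrices one after another.

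Section 2 sets out the model. Section 3 gives the algorithm and its guarantees, and Section 4 gives the matching lower bound. Section 5 contains extensions, including identification of the entire click model, and Section 6 is a discussion. All proofs are in the Appendix. We first review the closest literature.

### 1.1 Related Work

Position bias is commonly estimated by interventions [9], by fitting a position-based model [19], or by comparing several rankers [2]. Corrections are also available for affine trust bias [17], and Morik et al. [13] use propensities to control fairness over time. These methods specify how the display affects a click. Online algorithms handle broad classes of click models [10, 20], but they choose their own lists. Tanaka et al. [16] evaluate rankings under deterministic logging by using click probabilities as importance weights.

Oosterhuis [15] shows that averaging individually corrected clicks can be unbiased only for affine click behavior. He also notes the lack of a general theory of when the correction can be inferred. Our model is affine in an item's own type, with coefficients that depend on the unobserved types of the other items. Chen et al. [3] characterize identifiability by graph connectivity when a click probability is the product of relevance and a function of observed bias factors. Our binary case without false clicks uses a similar connectivity principle. To our knowledge, minimax rates for a deterministic ranker under an unspecified click model have not been obtained before.

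Several ingredients are borrowed. Chaining adjacent ratios appears in [2, 14]. Recovering one distribution from overlapping truncated samples goes back to Vardi [18] and Efron and Petrosian [5]. Cancelling unknown matrices by inverting observable ones is familiar from spectral learning [7] and proxy-variable identification [12]. General bounds for products of random matrices are given in [8], though we prove the elementary one that we need.

## 2 Fairness in Rankings with an Unknown Click Model

A candidate has a real score $S$, a characteristic $C$ taking one of $L$ values, and an unobserved type $Z\in\mathcal Y=\{0,\dots,M-1\}$. The type plays the role of $Y(1)$ in [14]. A session displays $J$ candidates in decreasing order of score. The log records the score, group and response $(S_j,C_j,Y_j)$ at each position $j$, where $Y_j\in\mathcal Y$. We observe $n$ independent sessions.

**Assumption 1.**

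1. *Independent candidates:* before sorting, the candidates are i.i.d. from a law $P$ under which $S$ has no atoms.
2. *Type-driven responses:* given the candidates, $(Y_1,\dots,Y_J)$ is drawn from a kernel $Q(\cdot\mid C_1,Z_1,\dots,C_J,Z_J)$.
3. *Top position:* $Y_1=Z_1$.

Both $P$ and $Q$ are unknown. The kernel may include position effects, cascades, trust bias, comparisons with other displayed items, and different treatment of different groups. Responses within a session may be dependent.

We distinguish two cases, each with a set $A$ of $d$ outcomes.

- In the **hierarchical case**, $M=2$ and $Y_j\le Z_j$ for all $j$. We put $A=\{1\}$ and $d=1$.
- In the **unrestricted case**, nothing further is assumed. We put $A=\mathcal Y$ and $d=M\ge2$.

Thus $d$ determines the case.

**Definition 2.1 (Fairness gap).** For a post-processed score $\tilde s$ of a fresh candidate, let
$$\operatorname{gap}_z(\tilde s)=\max_{c,c'}\sup_t\big|\mathbb P(\tilde s\le t\mid C=c,Z=z)-\mathbb P(\tilde s\le t\mid C=c',Z=z)\big|.$$
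Equality of opportunity (*EOpp*) holds within $\epsilon$ if $\operatorname{gap}_1\le\epsilon$. Equalized odds (*EOdds*) holds within $\epsilon$ if $\operatorname{gap}_z\le\epsilon$ for every $z$. A post-processor is *order-preserving* if $\tilde s=T_C(S)$ with every $T_c$ strictly increasing.

Order preservation excludes uninformative solutions such as ranking at random.

Let $F_{c,z}$ be the CDF of $S$ given $C=c$ and $Z=z$. The transformation $F_{C,1}(S)$ achieves *EOpp* [14], so our task is to estimate these CDFs. For an interval $I$, define vectors in $\mathbb R^A$ by
$$\phi_c(I)=\big(P(S\in I,C=c,Z=z)\big)_{z\in A},\qquad H_c(t)=\phi_c((t,\infty)).$$
Then $F_{c,z}(t)=1-H_{c,z}(t)/H_{c,z}(-\infty)$ for $z\in A$. We treat each group separately and often suppress $c$. The symbol $\|\cdot\|$ denotes the Euclidean norm or the corresponding operator norm.

## 3 Click Bias Adjustment

### 3.1 Comparing Scores at a Fixed Position

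Fix a partition of the real line into $K=2(d+1)J$ intervals $I_1,\dots,I_K$, called bins, ordered from the highest scores to the lowest. For $k\le K-d$, define the *window*
$$W_k=I_k\cup\dots\cup I_{k+d},\qquad \pi_k=P(S\in W_k).$$

Split the sessions into $d+1$ folds of size $m=\lfloor n/(d+1)\rfloor$, and assign window $k$ to fold $k \bmod (d+1)$. The windows of any one fold are disjoint. An item is *alone in $W_k$* if its session is in that fold and it is the only item of the session with a score in $W_k$.

Let $e_y$ be the unit vector of $\mathbb R^A$ for $y\in A$, and let $e_y=0$ otherwise. For an interval $I\subseteq W_k$, let $N_k(I)$ be the sum of $e_Y$ over the group-$c$ items that are alone in $W_k$ and have scores in $I$. Define the unknown $d\times d$ matrix
$$\Gamma_k[y,z]=\mathbb P(Y=y\mid \text{alone in }W_k,\ C=c,\ Z=z),\qquad y,z\in A.$$

**Lemma 3.1.** *Under Assumption 1, for every interval $I\subseteq W_k$,*
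$$\mathbb E N_k(I)=\mu_k\Gamma_k\phi(I),\qquad \mu_k=mJ(1-\pi_k)^{J-1}.\tag{1}$$
*Moreover, $\Gamma_1$ is the identity matrix $\mathrm{Id}$.*

The matrix $\Gamma_k$ in (1) is the same for every $I\subseteq W_k$. To use this, form the $d\times d$ matrices
$$\Phi_k=[\phi(I_k),\dots,\phi(I_{k+d-1})],$$
$$N_k^-=[N_k(I_k),\dots,N_k(I_{k+d-1})],\qquad N_k^+=[N_k(I_{k+1}),\dots,N_k(I_{k+d})].$$
Consecutive windows share $d$ bins, so
$$\mathbb EN_k^+=\mu_k\Gamma_k\Phi_{k+1},\qquad \mathbb EN_{k+1}^-=\mu_{k+1}\Gamma_{k+1}\Phi_{k+1}.$$
When these matrices are invertible, $\Phi_{k+1}$ cancels from their ratio. The correction $(\mu_k\Gamma_k)^{-1}$ for one window therefore determines the correction for the next.

### 3.2 The Adjusted Algorithm

**Algorithm 1 (Click Bias Adjusted Equality of Opportunity).**

*Reranker training, for each group $c$:*

1. In the fold of window 1, let $n'$ count all items with scores in $W_1$, and let $n''$ count those that are alone there. Both counts include all groups and responses. Set $g=n'/(mJn'')$.
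2. Set $G_1=g\,\mathrm{Id}$. For $k<K-d$, set
$$G_{k+1}=G_kN_k^+(N_{k+1}^-)^{-1}.\tag{2}$$
3. With $k^*=\min(k,K-d)$, compute
$$\hat H_c(t)=\sum_{k=1}^K G_{k^*}N_{k^*}\big(I_k\cap(t,\infty)\big),\qquad \hat F_{c,z}(t)=1-\frac{\hat H_{c,z}(t)}{\hat H_{c,z}(-\infty)}.$$

If a required inverse does not exist, set the affected estimate to zero.

*Reranker scoring:* given a score $s$ and group $c$, output
$$T_c(s)=\sup_{t\le s}\hat F_{c,1}(t)+\frac1{n(1+\exp(-s))}.$$
The last term makes $T_c$ strictly increasing.

**Time complexity:** Beyond binning and sorting scores, training uses $O(K)$ operations on $d\times d$ matrices per group. Serving requires a binary search in a table.

**Choice of bins:** Quantile bins give $\pi_k=1/(2J)$. The conditions below leave room for approximate quantiles computed from separate, unlabeled scores.

### 3.3 Estimation Guarantee

**Assumption 2.** For some $a\in(0,1]$, the following hold for every group and every applicable $k$.

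1. *Balanced bins:* $\pi_k\le1/J$, and every entry of $\phi(I_k)$ is at least $a/J$.
2. *Informative scores:* $\Phi_k$ is invertible and $\|\Phi_k^{-1}\|\le J^d/a$.
3. *Informative responses:* $\Gamma_k$ is invertible.

We measure the noise in window $k$ by
$$V_k=\max_c\max_{z\in A}\sum_{y\in A}\Gamma_k[y,z]\,\|\Gamma_k^{-1}e_y\|^2 .$$
Jensen's inequality gives $V_k\ge1$.

In the hierarchical case, part 2 follows from part 1, and $V_k$ is the largest inverse click probability of a relevant item alone in $W_k$. For $d=2$, part 2 asks that the proportion of relevant items change by at least order $1/J$ between adjacent bins. The next lemma explains the scaling in general.

**Lemma 3.2.** *Let $S$ be uniform on $[0,1]$, with bins of equal probability. Suppose each $\phi_c$ has a $d$ times continuously differentiable density $f_c:[0,1]\to\mathbb R^A$ with positive entries. Suppose also that $[f_c,f_c',\dots,f_c^{(d-1)}]$ is invertible throughout $[0,1]$. Then parts 1 and 2 of Assumption 2 hold for all $J\ge J_0$.*

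*The constants $a$ and $J_0$ depend only on $d$, a lower bound on the entries of $f_c$, and upper bounds on its derivatives and on the inverse of that matrix.*

Our upper bound does not itself require smoothness.

**Theorem 3.3.** *Under Assumptions 1 and 2, for every group $c$, every $n\ge d+1$ and every $\epsilon\in(0,1]$,*
$$\mathbb P\Big(\sup_t\|\hat H_c(t)-H_c(t)\|>\epsilon\Big)\le \kappa\,\frac{J^{2d-2}\sum_kV_k}{n\epsilon^2},$$
*where $\kappa$ depends only on $a$ and $d$.*

The recursion (2) inverts order $J$ matrices, which can be badly conditioned when $d\ge2$. The proof shows that, after conditioning on the unobserved types, the errors of different windows are independent for every kernel $Q$. The accumulated variance is then controlled by the sum of the individual variances.

### 3.4 Achieving Equality of Opportunity and Equalized Odds

The *EOdds* program of [14] chooses group-specific transition probabilities among $b$ score intervals. Its constraints require the destination interval to have the same law in all groups, given the type. The new score is then drawn from a fixed law on that interval.

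We supply this program with the increments of $\hat F_{c,z}$. In the hierarchical case, we obtain $\hat H_{c,0}(t)$ by subtracting $\hat H_{c,1}(t)$ from the empirical frequency of $\{S>t,C=c\}$.

**Corollary 3.4.** *Under Assumptions 1 and 2, let $\epsilon,\alpha\in(0,1]$ and*
$$n\ge\kappa'\,\frac{LJ^{2d-2}\sum_kV_k}{\alpha\epsilon^2},$$
*where $\kappa'$ depends only on $a$ and $d$. With probability at least $1-\alpha$:*

1. *Algorithm 1 is order-preserving and achieves EOpp within $\epsilon$.*
2. *If also $P(C=c,Z=0)\ge a$ for every $c$, then every feasible solution of the estimated EOdds program on $b$ intervals achieves EOdds within $b\epsilon$.*

These guarantees condition on the type. Under further conditions, the first also transfers to clicks observed after deployment. In the hierarchical case, suppose that an item's click probability does not depend on its own group and does not decrease when the item moves up. A relevant item with new score $s$ is then clicked with probability $\chi(s)$, for one nondecreasing function $\chi$ common to all groups.

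Each function $\chi(s)1\{s>t\}$ is nondecreasing with values in $[0,1]$. Its mean among relevant items therefore differs between groups by at most $\epsilon$. After normalization, the gap among clicked items is at most $2\epsilon/\min_c\mathbb P(Y=1\mid C=c,Z=1)$. We make no corresponding claim for non-clicks.

## 4 Optimality

Let $\mathcal P(d,J,a,V)$ be the class of two-group models that satisfy Assumptions 1 and 2 and have $V_k\le V$ for all $k$. A procedure receives the bins and the log and returns an order-preserving post-processor. Let $n^*(\epsilon)$ be the least number of sessions with which some procedure achieves *EOpp* within $\epsilon$, with probability at least $3/4$, throughout this class.

**Theorem 4.1.** *For every $d\ge1$ there are positive constants $a_0,J_0,V_0,\epsilon_0$ with the following property. If $a\le a_0$, $J\ge J_0$, $V_0\le V\le V_0J$ and $\epsilon\le\epsilon_0$, then*
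$$\kappa_1\,\frac{VJ^{2d-1}}{\epsilon^2}\ \le\ n^*(\epsilon)\ \le\ \kappa_2\,\frac{VJ^{2d-1}}{\epsilon^2}.$$
*Here $\kappa_1>0$ depends only on $d$, and $\kappa_2$ only on $a$ and $d$.*

*The lower bound holds even if the law of $(S,C)$ is known, viewers ignore groups, and the law of each response depends only on its position and on the types of that item and the $d$ items immediately above it.*

The lower bound rests on polynomial interpolation. Write $x_j=1-S_j$, and perturb the relevance curve by a term of degree $d$ in $x$. The expression
$$x_j^d-\prod_{l=1}^d(x_j-x_{j-l})$$
has degree less than $d$ in $x_j$ and degree one in each neighboring score. A viewer who reacts only to types can reproduce it on average. Such a viewer imitates the change in relevance, up to a product of $d$ score spacings. That product has order $J^{-d}$.

One model in the resulting pair is purely position-based. For $d=1$, it satisfies both assumptions of [14]. The other has only a weak dependence on neighboring items, yet requires a different fair post-processor.

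For comparison, moving a random candidate to the top of each list gives direct samples of $(S,C,Z)$, so $O(\epsilon^{-2})$ sessions suffice. The growth with $J$ in Theorem 4.1 is thus a cost of never intervening.

## 5 Extensions

### 5.1 Predicting Responses to a New Ranking

Nandy et al. point out that validating a reranker calls for responses generated after reranking. In our model the law of those responses is determined by the original log, although that log contains only lists sorted by the old score.

**Theorem 5.1.** *In the unrestricted case, among models satisfying Assumptions 1 and 2 with given bins, the law of a logged session determines both $P$ and $Q$. It therefore determines the response law under every reranker based on scores and groups, provided viewers continue to follow $Q$.*

This is an identification statement. We do not claim a polynomial sample size for learning $Q$.

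### 5.2 Viewer-Specific Candidates and Richer Responses

Consistency holds under weaker conditions than Assumption 1.

**Proposition 5.2.** *Suppose each session has an observed context $O$, and replace parts 1 and 2 of Assumption 1 by the following.*

1. *Given $O$, the candidates are i.i.d. with a known positive density $\ell_O(s,c)$ relative to $P$, under which $S$ has no atoms.*
2. *The law of an item's response depends only on $O$, on its position, group and type, and on the other candidates, including their scores.*

*Weight each item counted in $N_k$ by $1/\ell_O(S,C)$. Then $\mathbb EN_k(I)=m\Lambda_k\phi(I)$ for matrices $\Lambda_k$ that do not depend on $I$. If all $\Lambda_k$ and $\Phi_k$ are invertible, then $\hat F_{c,z}\to F_{c,z}$ uniformly, almost surely, for every $z\in A$.*

## 6 Discussion

With independent candidates, ordinary variation in scores is enough to separate relevance from a very general form of viewer behavior. The two assumptions of [14] play different roles. Without homogeneity, the number of sessions needed is linear in the list length. Without preservation of hierarchy as well, it is cubic. Each additional response category costs a further factor of $J^2$, which makes a small randomized experiment especially valuable for multi-outcome fairness.

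The main limitation is the sampling of candidates. Independence is also used in the analysis of [14], but real candidate sets vary between viewers, and Proposition 5.2 requires that variation to be known. Our method also needs an item's own score to affect its response only through its position, group and type. Finally, responses must carry some information in every window. If viewers rarely reach the bottom of a list, the corresponding $V_k$ are large.

The rates are worst-case rates, and we have not optimized their dependence on $d$. We have not evaluated the algorithm empirically.

## A Appendix

### A.1 Preliminaries

We write $\lesssim$ for inequality up to a constant depending only on $a$ and $d$, and $\|\cdot\|_F$ for the Frobenius norm.

The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [11] states that the empirical CDF $F_r$ of $r$ i.i.d. draws from $F$ satisfies $\mathbb P(\sup|F_r-F|>u)\le2\exp(-2ru^2)$. Integration gives $\mathbb E\sup|F_r-F|^2\le1/r$. Hence, with the supremum over intervals,
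$$\mathbb E\sup_I\big|\#\{\text{draws in }I\}-r\,\mathbb P(I)\big|^2\le4r.\tag{3}$$

**Lemma A.1.** *Let $(X_k,X_k')$ be finitely many independent pairs of mean-zero random square matrices. Put $\xi_k=\|X_k\|_F+\|X_k'\|_F$ and $\sigma^2=\sum_k\mathbb E\xi_k^2$. For $u\in(0,1]$, with probability at least $1-68\sigma^2/u^2$, we have for every $k$ both $\xi_k\le u/2$ and*
$$\Big\|\prod_{i=1}^k(\mathrm{Id}+X_i)^{-1}(\mathrm{Id}+X_i')-\mathrm{Id}\Big\|\le u,$$
*where the factors are ordered from left to right.*

*Proof.* We may assume $\sigma^2\le u^2/8$, since otherwise the claim is vacuous. Let
$$\Delta_k=(\mathrm{Id}+X_k)^{-1}(X_k'-X_k)\quad\text{if }\xi_k\le1/2,$$
and let $\Delta_k=0$ otherwise. In both cases,
$$\|\Delta_k\|_F\le2\xi_k,\qquad \|\Delta_k-(X_k'-X_k)\|_F\le2\xi_k^2.$$
Thus $\|\mathbb E\Delta_k\|_F\le2\mathbb E\xi_k^2$.

Let $\Pi_k=\prod_{i\le k}(\mathrm{Id}+\Delta_i)$. Let $\tau$ be the first index with $\|\Pi_k-\mathrm{Id}\|_F>u$, or the last index if there is none. Then
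$$\Pi_\tau-\mathrm{Id}=\sum_{i\le\tau}\Pi_{i-1}(\Delta_i-\mathbb E\Delta_i)+\sum_{i\le\tau}\Pi_{i-1}\mathbb E\Delta_i,$$
and $\|\Pi_{i-1}\|\le2$ for $i\le\tau$.

The second sum has Frobenius norm at most $4\sigma^2\le u/2$. The first is a stopped martingale whose expected squared Frobenius norm is at most $16\sigma^2$. By Markov's inequality,
$$\mathbb P\big(\max_k\|\Pi_k-\mathrm{Id}\|_F>u\big)\le64\sigma^2/u^2.$$
Also $\mathbb P(\max_k\xi_k>u/2)\le4\sigma^2/u^2$. Outside the latter event, $\Pi_k$ equals the product in the statement. ∎

### A.2 Proofs

**Proof of Lemma 3.1.** Label the candidates before sorting. Condition on each candidate's group and type, and on which window of its fold, if any, contains its score. This determines which candidates are alone. Condition also on the exact scores of all candidates that are not alone.

By independence of the candidates, the remaining scores are conditionally independent. An item alone in $W_k$ with group $c$ and type $z$ has conditional score law
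$$P(S\in\cdot\mid S\in W_k,\ C=c,\ Z=z).\tag{4}$$

Since windows are intervals, the conditioning determines the order of every list. It therefore determines the argument of $Q$. The responses are thus conditionally independent of the remaining scores, and we may condition on them too. Call the resulting $\sigma$-field $\mathcal G$. We have shown that **given $\mathcal G$, the scores of the items that are alone are independent, with laws (4).**

For $y,z\in A$, let $B_k[y,z]$ count the group-$c$ items alone in $W_k$ with response $y$ and type $z$. Let $D_k=\operatorname{diag}\phi(W_k)$. In both of our cases, a response in $A$ implies a type in $A$. Hence
$$\mathbb E[N_k(I)\mid\mathcal G]=B_kD_k^{-1}\phi(I),\tag{5}$$
where any type of zero mass is omitted.

The expected number of group-$c$, type-$z$ items alone in $W_k$ is $\mu_kD_k[z,z]$. So $\mathbb EB_k=\mu_k\Gamma_kD_k$, which proves (1). An item alone in $W_1$ is at the top position, so $\Gamma_1=\mathrm{Id}$. ∎

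**Proof of Lemma 3.2.** Part 1 of Assumption 2 is immediate. For part 2, fix a unit vector $v$ and put $h=v^\top f_c$. The entries of $\Phi_k^\top v$ are the integrals of $h$ over $d$ consecutive intervals of length $1/K$.

For $0\le i<d$, apply the mean value theorem for finite differences to an antiderivative of $h$. It shows that the $i$th difference of the first $i+1$ entries equals $\pm K^{-i-1}h^{(i)}(t_i)$, for some $t_i$ in those intervals. For any fixed $t$ in the $d$ intervals, it follows that
$$|h^{(i)}(t)|\le(2K)^d\|\Phi_k^\top v\|+\frac dK\sup\|f_c^{(i+1)}\|.$$

The invertibility hypothesis gives $\max_{i<d}|h^{(i)}(t)|\ge\eta$ for a constant $\eta>0$, uniformly in $t$ and $v$. For large $K$, the last term above is at most $\eta/2$. Thus $\|\Phi_k^\top v\|\ge\eta(2K)^{-d}/2$ for every unit $v$. Since $K=2(d+1)J$, the claim follows. ∎

**Proof of Theorem 3.3.** We keep the notation from the proof of Lemma 3.1. Put
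$$\rho=J^{2d-2}\sum_kV_k/n,$$
and fix $u\in(0,1/2]$. Note that $mJ/3\le\mu_k\le mJ$ and $m\ge n/(2d+2)$.

*Step 1: Separating two sources of error.* Define
$$U_k=(\mu_k\Gamma_k)^{-1}B_kD_k^{-1},\qquad E_k(I)=(\mu_k\Gamma_k)^{-1}\big(N_k(I)-\mathbb E[N_k(I)\mid\mathcal G]\big).$$
By (5),
$$N_k(I)=\mu_k\Gamma_k\big(U_k\phi(I)+E_k(I)\big).\tag{6}$$

The matrix $U_k$ is $\mathcal G$-measurable and has mean $\mathrm{Id}$. It is a sum of independent contributions from $m$ sessions, each containing at most one item alone in $W_k$. Bounding variances by second moments gives
$$\mathbb E\|U_k-\mathrm{Id}\|_F^2\le\frac{V_k}{\mu_k}\sum_{z\in A}\frac1{D_k[z,z]}\lesssim\frac{V_k}m.$$
The event $\mathcal A=\{\max_k\|U_k-\mathrm{Id}\|\le u\}$ therefore fails with probability $\lesssim\rho/u^2$.

Let $\zeta_k=\sup_{I\subseteq W_k}\|E_k(I)\|$. Given $\mathcal G$, apply (3) to the $B_k[y,z]$ scores belonging to each pair $(y,z)$. The Cauchy–Schwarz inequality over the $d^2$ pairs gives
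$$\mathbb E[\zeta_k^2\mid\mathcal G]\le\frac{4d^2}{\mu_k^2}\sum_{y,z}B_k[y,z]\,\|\Gamma_k^{-1}e_y\|^2.$$
Consequently,
$$\mathbb E\zeta_k^2\le\frac{4d^2\pi_kV_k}{\mu_k}\lesssim\frac{V_k}{mJ^2}.\tag{7}$$

*Step 2: Rewriting the recursion.* Form $E_k^\pm$ from $E_k$ in the same way as $N_k^\pm$ from $N_k$. On $\mathcal A$ we have $\|U_k^{-1}\|\le2$, and we set
$$X_k=U_k^{-1}E_k^-\Phi_k^{-1},\qquad X_k'=U_k^{-1}E_k^+\Phi_{k+1}^{-1}.$$
Then (6) gives
$$N_k^-=\mu_k\Gamma_kU_k(\mathrm{Id}+X_k)\Phi_k,\qquad N_k^+=\mu_k\Gamma_kU_k(\mathrm{Id}+X_k')\Phi_{k+1}.\tag{8}$$

No item is alone in two windows, because the windows of a fold are disjoint. Hence, given $\mathcal G$ and on $\mathcal A$, the pairs $(X_k,X_k')$ are independent and have mean zero. Assumption 2 gives
$$\xi_k=\|X_k\|_F+\|X_k'\|_F\le4\sqrt d\,J^d\zeta_k/a.$$
By (7), $\mathbb E[1_{\mathcal A}\sum_k\xi_k^2]\lesssim\rho$.

Apply Lemma A.1 conditionally on $\mathcal G$. Outside a further event of probability $\lesssim\rho/u^2$, we have $\xi_k\le u/2$ for all $k$, and every product
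$$\Pi_k=\prod_{i\le k}(\mathrm{Id}+X_i)^{-1}(\mathrm{Id}+X_i')$$
is within $u$ of $\mathrm{Id}$. In particular, every $N_k^-$ is invertible.

Put $R_k=G_k\mu_k\Gamma_kU_k$. Substituting (8) into (2) and cancelling $\Phi_{k+1}$ gives
$$R_{k+1}(\mathrm{Id}+X_{k+1})=R_k(\mathrm{Id}+X_k').$$
Since $\Gamma_1=\mathrm{Id}$, induction yields
$$R_k=g\mu_1\,U_1(\mathrm{Id}+X_1)\,\Pi_{k-1}\,(\mathrm{Id}+X_k)^{-1}.\tag{9}$$

The counts $n'$ and $n''$ are binomial, with means $mJ\pi_1$ and $\mu_1\pi_1$. Both means are at least $am/3$, and
$$g\mu_1=\frac{n'/\mathbb En'}{n''/\mathbb En''}.$$
Chebyshev's inequality gives $|g\mu_1-1|\le u$ except with probability $\lesssim1/(mu^2)\lesssim\rho/u^2$. On the intersection of these events, (9) shows that $\max_k\|R_k-\mathrm{Id}\|\lesssim u$.

*Step 3: Summing over bins.* By (6), for each interval $I\subseteq W_k$,
$$G_kN_k(I)-\phi(I)=(R_k-\mathrm{Id})\phi(I)+R_kU_k^{-1}E_k(I).$$
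The norms of $\phi$ over disjoint intervals sum to at most one. Each window is used for at most $d+1$ bins. Therefore
$$\sup_t\|\hat H_c(t)-H_c(t)\|\lesssim u+\sum_k\zeta_k.$$

By (7), $\mathbb E(\sum_k\zeta_k)^2\le K\sum_k\mathbb E\zeta_k^2\lesssim\rho$. So $\sum_k\zeta_k\le u$ except with probability $\lesssim\rho/u^2$. Taking $u$ to be a sufficiently small constant multiple of $\epsilon$ completes the proof. ∎

**Proof of Corollary 3.4.** Put $\eta=a\epsilon/32$. Apply Theorem 3.3, the DKW inequality and a union bound over groups. With probability at least $1-\alpha$, every $\hat H_c$ and every empirical frequency of $\{S>t,C=c\}$ has uniform error at most $\eta$. Every $\hat H_{c,z}$, including the one obtained by subtraction, then has error at most $2\eta$.

For $z\in A$ we have $H_{c,z}(-\infty)\ge Ka/J\ge a$. For $z=0$, part 2 of the corollary assumes the same bound. In either case,
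$$\sup_t|\hat F_{c,z}(t)-F_{c,z}(t)|\le\frac{4\eta}{a/2}=\frac\epsilon4.$$

Taking a running supremum does not increase the distance to a nondecreasing function. For large $\kappa'$ we also have $1/n\le\epsilon/4$. Thus $\sup|T_c-F_{c,1}|\le\epsilon/2$. Given $C=c$ and $Z=1$, the variable $F_{c,1}(S)$ is uniform. The conditional CDF of $T_c(S)$ is therefore within $\epsilon/2$ of the uniform CDF, which proves part 1.

For part 2, each estimated interval probability has error at most $\epsilon/2$. The probability $\mathbb P(\tilde s\le t\mid C=c,Z=z)$ is a combination of the $b$ interval probabilities with coefficients in $[0,1]$. It is thus within $b\epsilon/2$ of its estimated value. The constraints make the estimated values equal across groups. ∎

**Proof of Theorem 4.1.** The upper bound is Corollary 3.4 with $L=2$, $\alpha=1/4$ and $\sum_kV_k\le KV$.

For the lower bound we use Le Cam's two-point method. All constants below depend only on $d$, and $\theta>0$ is at most a sufficiently small such constant. Recall that $M=\max(d,2)$. Set $V_0=48(d+1)$ and $w=V_0/V\in[1/J,1]$.

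*Step 1: Two populations.* Let $x=1-S$ be uniform on $[0,1]$, and use bins of equal probability. Given $x$, let the group and type be independent. The group probabilities are
$$q_0(x)=(3-2x)/4,\qquad q_1(x)=(1+2x)/4.$$
In model $0$, the type probabilities are
$$p_z(x)=\frac1{2M}+\frac12\binom{M-1}z(1-x)^zx^{M-1-z}.$$

Write $\delta_y\in\mathbb R^{\mathcal Y}$ for the point mass at $y$, and put $v=\delta_1-\delta_0$. Let $r=p_1$ if $d=1$, and $r\equiv1$ otherwise. In model $\theta$, the type probabilities are
$$p^\theta(x)=p(x)+\theta\,r(x)x^dv.$$
For small $\theta$, all its entries are at least $1/(4M)$.

The Bernstein polynomials form a basis of the polynomials of degree less than $M$, and they sum to one. The $p_z$ therefore form a basis too. For $d\ge2$, their Wronskian is a nonzero constant. For $d=1$, the relevant Wronskian is $p_1\ge1/4$. Multiplication by $q_c$ multiplies a Wronskian by $q_c^d$. By continuity in $\theta$, Lemma 3.2 applies to both populations, with constants $a_0$ and $J_0$ depending only on $d$.

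*Step 2: Two click models.* For $0\le i<M$, choose $u_i:\mathcal Y\to\mathbb R$ such that $\sum_zu_i(z)p_z(x)=x^i$. For $j\ge d+2$, put
$$h_j=\sum_{\emptyset\ne T\subseteq\{1,\dots,d\}}(-1)^{|T|+1}u_{d-|T|}(Z_j)\prod_{l\in T}u_1(Z_{j-l}).$$
When $d=1$, multiply this expression by $Z_j$. For $j\le d+1$, put $h_j=0$. The $h_j$ are bounded by a constant.

Let $x_1<\dots<x_J$ be the values of $x$ in display order. The types are independent given these values. In model $0$, expanding the product therefore gives
$$\mathbb E[h_j\mid x_1,\dots,x_J]=r(x_j)\Big(x_j^d-\prod_{l=1}^d(x_j-x_{j-l})\Big),\qquad j\ge d+2.\tag{10}$$

In both models, the viewer chooses a residue class modulo $d+1$ uniformly. Each position $j\ge2$ in that class is then *attended* independently with probability $w$. These choices are independent of the candidates. The top response is $Z_1$, and every other unattended position receives response $0$.

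Let $o=\delta_0$ if $d=1$, and let $o$ be the uniform distribution on $\mathcal Y$ otherwise. Given the types and the attended set, the attended positions receive independent responses with laws
$$\tfrac12(\delta_{Z_j}+o+\theta h_jv)\ \text{ in model }0,\qquad \tfrac12(\delta_{Z_j}+o)\ \text{ in model }\theta.$$
These are probability vectors for small $\theta$. When $d=1$, both equal $\delta_0$ if $Z_j=0$, so both models are hierarchical.

*Step 3: The noise level.* Let $\beta$ be the probability that an item alone in $W_k$ is at the top or is attended. It does not depend on the item's type, and $\beta\ge w/(d+1)$. If $d=1$, then $\Gamma_k\ge\beta/4$ for small $\theta$, so $V_k\le4/\beta\le V$.

If $d\ge2$, then
$$\Gamma_k=\beta\Gamma'+(1-\beta)\delta_0\mathbf 1^\top.$$
Here $\Gamma'$ has columns summing to one and is within $O(\theta)$ of $\lambda\,\mathrm{Id}+(1-\lambda)\mathbf 1\mathbf 1^\top/d$ for some $\lambda\in[1/2,1]$. Thus $\|\Gamma'^{-1}\|\le4$ for small $\theta$. Direct multiplication shows that $\Gamma_k$ is invertible, with
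$$\Gamma_k^{-1}\delta_y=\beta^{-1}\Gamma'^{-1}\big(\delta_y-(1-\beta)\delta_0\big).$$
The squared norm of this vector is at most $16$ for $y=0$, and at most $32/\beta^2$ otherwise. A nonzero response has probability at most $\beta$. Hence $V_k\le16+32/\beta\le V$.

Both models therefore belong to $\mathcal P(d,J,a,V)$.

*Step 4: The logs are hard to distinguish.* The scores, groups and attended set have the same law in both models. Condition on them. Attended positions are at least $d+1$ apart, and no $h_j$ involves $Z_1$. The responses thus depend on disjoint sets of types and are conditionally independent in each model.

Put $x_0=0$ and $s_j=x_j-x_{\max(j-d-1,0)}$. At the top or at an attended position, the two conditional response laws differ by a multiple of $v$ whose coefficient is at most $\theta s_j^d$ in absolute value. For $j\ge d+2$ this follows from (10). For $j\le d+1$ it follows from $s_j=x_j$.

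At these positions, every response probability in model $\theta$ is at least $1/(8M)$. Bounding Kullback–Leibler divergence by $\chi^2$ divergence, position $j$ contributes at most $16M\theta^2s_j^{2d}$.

The spacing $s_j$ has a $\mathrm{Beta}(i,J+1-i)$ law for some $i\le d+1$. Therefore
$$\mathbb Es_j^{2d}=\prod_{l=0}^{2d-1}\frac{i+l}{J+1+l}\le(3d/J)^{2d}.$$
The expected number of contributing positions is at most $1+Jw\le2Jw$. Hiding the attended set cannot increase divergence. For a log of $n$ sessions we obtain
$$\mathrm{KL}\le32M(3d)^{2d}\,n\theta^2wJ^{1-2d}.\tag{11}$$

*Step 5: No order-preserving post-processor is fair in both models.* Let $\Psi_c^\theta$ be the CDF of $x$ given $C=c$ and $Z=1$ in population $\theta$. Its density is proportional to $q_cp_1^\theta$ and is at least $1/(16M)$. The map
$$\tau_\theta=(\Psi_1^\theta)^{-1}\circ\Psi_0^\theta$$
is smooth jointly in $\theta$ and $x$. If $\bar x_\theta$ is the mean of the density proportional to $p_1^\theta$, then
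$$\tau_\theta'(0)=3\,\frac{1+2\bar x_\theta}{3-2\bar x_\theta}.\tag{12}$$

The derivative of $\bar x_\theta$ at $\theta=0$ is positive exactly when the density proportional to $r(x)x^d$ has mean greater than $\bar x_0$. For $d=1$, this holds because that density is the size-biased version of the one proportional to $p_1$. For $d\ge2$, its mean is $(d+1)/(d+2)$. This exceeds $\bar x_0$, which is the average of $1/2$ and $(d-1)/(d+1)$.

By (12), the function $\partial_\theta\tau_\theta|_{\theta=0}$ is not identically zero. Hence there are $x^*\in(0,1)$ and $\eta>0$ such that, for all small $\theta$,
$$|\tau_\theta(x^*)-\tau_0(x^*)|\ge\eta\theta.\tag{13}$$

Now let $T_0,T_1$ be strictly increasing, and consider the threshold $t=T_0(1-x^*)$. The event $T_0(S)>t$ is $\{x<x^*\}$. Up to a null set, the event $T_1(S)>t$ is $\{x<x'\}$ for some $x'\in[0,1]$.

If *EOpp* holds within $\epsilon$ in population $\theta$, then $|\Psi_0^\theta(x^*)-\Psi_1^\theta(x')|\le\epsilon$. It follows that $|x'-\tau_\theta(x^*)|\le16M\epsilon$. The same implication holds for population $0$. Choose $\theta=33M\epsilon/\eta$, which is small enough when $\epsilon\le\epsilon_0$. By (13), the two conclusions cannot both hold.

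A procedure that succeeds with probability $3/4$ in both models thus forces the total variation distance between their logs to be at least $1/2$. Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, then gives $\mathrm{KL}\ge1/2$. Substituting $\theta=33M\epsilon/\eta$ and $w=V_0/V$ into (11) yields $n\ge\kappa_1VJ^{2d-1}/\epsilon^2$. ∎

**Proof of Theorem 5.1.** Theorem 3.3 gives a consistent estimator of every $H_c$. Since $A=\mathcal Y$, the law of the log determines $P$.

Fix groups $c_1,\dots,c_J$ and a response vector $y$. Put $k_j=(j-1)d+1$. For each $(l_1,\dots,l_J)\in\{0,\dots,d-1\}^J$, the bins $I_{k_j+l_j}$ are distinct and in decreasing order. Hence
$$\mathbb P\big(Y=y,\ C_j=c_j\text{ and }S_j\in I_{k_j+l_j}\text{ for all }j\big)=J!\sum_{z\in\mathcal Y^J}Q(y\mid c,z)\prod_{j=1}^J\phi_{c_j}(I_{k_j+l_j})[z_j].$$
The left sides are determined by the log. The coefficient matrix of this linear system in $Q(y\mid c,\cdot)$ is $J!$ times the Kronecker product of the matrices $\Phi_{k_j}^\top$ for the groups $c_j$. Each factor is invertible, so $Q$ is determined. Together, $P$, $Q$ and a reranking rule determine the law of the reranked session. ∎

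**Proof of Proposition 5.2.** Fix a candidate. Condition on $O$ and on the other $J-1$ candidates, and suppose that none of them has a score in $W_k$. The fixed candidate has the same position wherever its score lies in $W_k$. For group $c$, its response law given its type is therefore a single matrix $\Gamma$ throughout that window.

The weight $1/\ell_O$ converts the candidate's law to $P$. Its expected weighted contribution to $N_k(I)$ is thus $\Gamma\phi(I)$. Averaging, and summing over candidates and sessions, gives $\mathbb EN_k(I)=m\Lambda_k\phi(I)$. In window 1 we always have $\Gamma=\mathrm{Id}$, so $\Lambda_1=\lambda\,\mathrm{Id}$. Invertibility gives $\lambda>0$.

The weights are integrable. The Glivenko–Cantelli theorem for weighted empirical measures gives $N_k(I)/m\to\Lambda_k\phi(I)$, uniformly over intervals and almost surely. Induction in (2) then gives $G_k/g\to\lambda\Lambda_k^{-1}$. Hence $\hat H_c/(gm)\to\lambda H_c$ uniformly. The scalar factors cancel in $\hat F_{c,z}$. ∎
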